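# A Hard Phase for Balanced Square Wave Perceptrons from Cryptographic Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a perceptron with a rapidly oscillating activation, message passing fails at constraint densities $\alpha$ far above those at which the teacher can be identified. We show, under cryptographic assumptions, that every algorithm of a prescribed polynomial complexity fails too. The model is the noiseless teacher-student problem with Gaussian patterns and a uniform binary teacher. The activation is a *balanced* square wave of half-period $\delta$, meaning that its tails are adjusted so that its first two Hermite coefficients vanish.

First, assume that learning with errors (LWE) is subexponentially hard and that the complexity exponent of planted $k$-SUM is unbounded in $k$. Then, for every $\alpha$ and $C$ and every small enough $\delta$, *independent of the size $N$*, algorithms of size $N^C$ reach a mean squared overlap of at most $\delta^{1/5}+o(1)$.

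Second, assume only that LWE is exponentially hard. Then all polynomial-size algorithms fail when $1/\delta$ lies between a fixed power of $\log\log N$ and $\log N$. The unadjusted square wave is covered only for $\sqrt{3\log N}\le 1/\delta\le\log N$.

## 1. Introduction

A binary perceptron with activation $\varphi:\mathbb R\to\{\pm1\}$ and weights $w\in\{\pm1\}^N$ gives the label $\varphi(w\cdot x/\sqrt N)$ to a pattern $x\in\mathbb R^N$. In the teacher-student problem, a uniformly random teacher $w^*$ labels $P=\lfloor\alpha N\rfloor$ independent standard Gaussian patterns. A *student* maps this dataset to a unit vector $\hat w$. We measure it by

$$\mathrm{Ov}=\mathbb E\big[(\hat w\cdot w^*)^2/N\big],$$

which is $1$ for full recovery and $1/N$ for a random guess.

Benedetti et al. [1] studied the square wave $\varphi_\delta(h)=-\mathrm{sgn}\sin(\pi h/\delta)$. As $\delta\to0$, they find that the teacher is identifiable above $\alpha=1$, while the threshold of approximate message passing (AMP) diverges. They also show that AMP fails at every finite $\alpha$ if the first two Hermite coefficients of $\varphi$ vanish, and they obtain this by tuning a truncated square wave. They propose square wave perceptrons as candidates for cryptography. For that purpose one needs to know whether the obstacle belongs to AMP or to the problem.

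For a fixed activation, the evidence for such hard phases comes from restricted algorithms: AMP [3], statistical queries and low-degree polynomials [4], and online algorithms in the related collision problem [2]. Reductions apply to all algorithms, but they have reached other regimes.

- Lattice problems reduce to learning noisy periodic neurons of frequency at least of order $\sqrt N$ [5,6]. Sparse secrets lower this to a power of $\log N$ [7,8]. These arguments allow any polynomial number of patterns. They therefore cannot reach the square wave of frequency $O(\sqrt{\log N})$, where averaging polynomially many signed patterns reveals the teacher.
- Vafa and Vaikuntanathan [9] prove lattice hardness of storage in the symmetric perceptron at vanishing density.
- Reductions from planted clique and its variants cover models with sparse signals [10].

This paper gives a reduction that works in the thermodynamic limit, with $\varphi$ and $\alpha$ fixed as $N\to\infty$. It applies to balanced square waves, which include the tuned members of the truncated family of [1]. Under subexponential LWE and a planted $k$-SUM assumption, it excludes students of size $N^C$ once $\delta\le\delta_0(C,\alpha)$. To our knowledge, this is the first hard phase established by reduction for a perceptron with a fixed activation at fixed density. Under exponential LWE alone, the frequency needed for superpolynomial hardness of balanced waves is only a power of $\log\log N$.

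The reduction prepares $n^k$ candidate teachers, with $n\approx N^{1/100}$, and does not know which one is real. At constant frequency, low moments of the data carry information about the teacher. This appears to let the reduction identify the real candidate by itself. We therefore plant the same low moments on *all* candidates. With only $O(N)$ patterns, this extra structure turns out to be statistically almost invisible to the student.

Several ingredients are borrowed. Hiding a low-rank matrix by LWE comes from [11], and its use with sparse secrets from [7]. Passing between phases and Gaussian coordinates follows [5,7]. The invisibility argument is a second moment computation in the tradition of quiet planting [12], of moment matching [13], and of hiding a vector in a Gaussian matrix [14].

Section 2 states the assumptions and the results. Section 3 describes the reduction, and Section 4 shows that its output has nearly the right law. Four computations are deferred to the appendices.

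## 2. Balanced Waves and Hardness Assumptions

### 2.1 Balanced Waves

We write $\gamma$ for the standard Gaussian density in any dimension. A function $f$ on $\mathbb R$ is *balanced* if $\int hf=\int(h^2-1)f=0$.

**Definition.** A piecewise constant $\varphi:\mathbb R\to\{\pm1\}$ is a *balanced $\delta$-wave* if:

1. it agrees with $\varphi_\delta$ on $[-1/\delta,1/\delta]$, away from the jumps;
2. it has at most $2/\delta$ jumps in each unit interval;
3. $\varphi\gamma$ is balanced.

The last condition is the criterion $H_1=H_2=0$ of [1].

**Lemma 1** (Appendix A).

(a) For every large odd $K$ there is $\delta\in(\sqrt{3/K},\sqrt{4/K})$ for which the truncated square wave $\prod_{l=-K}^K\mathrm{sgn}(h+l\delta)$ is a balanced $\delta$-wave.

(b) Balanced $\delta$-waves exist for all small $\delta$.

(c) Fix $\alpha>1$. For a balanced $\delta$-wave with $\delta$ small enough, with high probability every $w\in\{\pm1\}^N$ that fits the dataset has $w\cdot w^*\ge0.99N$.

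Thus exhaustive search succeeds for every $\alpha>1$ once $\delta$ is small.

### 2.2 The Assumptions

Algorithms are randomized circuits. As usual, we describe them with real numbers. Working with polynomially many bits costs a polynomial factor in size and a negligible error. For a dimension $d$, let $q$ be the least prime above $d^4$. Let $\chi$ be $\mathcal N(0,d^{-6})$ conditioned on $[-d^{-2},d^{-2}]$, and let $\mathbb T=\mathbb R/\mathbb Z$.

*Learning with errors.* For a uniform key $c\in\mathbb Z_q^d$, an LWE sample is $(\zeta,\ \zeta\cdot c/q+e)\in\mathbb Z_q^d\times\mathbb T$, with $\zeta$ uniform and $e\sim\chi$. Let $\mathrm{Adv}^{\rm LWE}_d(T)$ be the best advantage of a circuit of size $T$ in distinguishing independent such samples from uniform pairs.

> **Assumption LWE($\beta$)**, for $0<\beta\le1$. There is $\epsilon>0$ such that $\mathrm{Adv}^{\rm LWE}_d(2^{\epsilon d^\beta})\le2^{-\epsilon d^\beta}$ for large $d$.

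By Regev's reduction [15], this holds if approximating the shortest independent vectors problem within $\tilde O(d^4)$, in the worst case, needs quantum circuits of size $2^{\Omega(d^\beta)}$.

*Planted $k$-SUM.* We are given uniform keys $c_{b,i}\in\mathbb Z_q^d$, for $b\in[k]$ and $i\in[n]$, and a target $c^*$. The target is either uniform or equal to $\sum_bc_{b,s_b}$ for a uniform $s\in[n]^k$. Let $\mathrm{Adv}^{\rm SUM}_{k,n,d}(T)$ be the best distinguishing advantage at size $T$.

> **Assumption SUM.** For all $C$ and $C'\ge 1$, and all large enough constants $k$, we have $\mathrm{Adv}^{\rm SUM}_{k,n,d}(n^C)\to0$ as $n\to\infty$ with $d=\lceil(\log n)^{C'}\rceil$.

This is a partite decision form of the planted $k$-SUM conjecture in the sparse regime studied in [16]. The conjectured exponent is about $k/2$. We only ask that it be unbounded.

### 2.3 Results

From now on $N$ runs through powers of two, and $n$ is the largest power of two with $n^{100}\le N$.

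**Theorem 2.** *There is an absolute constant $A$ with the following property. Let $\alpha\ge1$, let $k\ge4$ be a power of two, and suppose that*

$$1/\log N\le\delta\le(\alpha k)^{-A},\qquad \log N\le d\le N .$$

*These parameters may depend on $N$. For every balanced $\delta$-wave, every student of size $T$ satisfies*

$$\mathrm{Ov}\le\delta^{1/5}+nk\,\mathrm{Adv}^{\rm LWE}_d(T')+k\,\mathrm{Adv}^{\rm SUM}_{k-1,n,d}(T')+o(1),\qquad T'=(NT)^{O(1)}.$$

**Corollary 3** (fixed activation). *Assume SUM, and LWE($\beta$) for some $\beta>0$. For all $C$ and $\alpha\ge1$ there is $\delta_0>0$ such that, for every fixed balanced $\delta$-wave with $\delta\le\delta_0$, students of size $N^C$ have $\mathrm{Ov}\le\delta^{1/5}+o(1)$. If instead $\delta\to0$ arbitrarily slowly, with $\delta\ge1/\log N$, all polynomial-size students have $\mathrm{Ov}\to0$.*

**Corollary 4** (lattices alone). *Assume LWE(1) and fix $\alpha\ge1$. For balanced $\delta$-waves with $(\log\log N)^{A+1}\le1/\delta\le\log N$, all polynomial-size students have $\mathrm{Ov}\to0$. The same holds for $\varphi_\delta$ itself when $\sqrt{3\log N}\le1/\delta\le\log N$.*

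## 3. The Reduction

Set $\tau=\sqrt\delta$. We write $a\lesssim b$ if $a\le(\alpha k\log(1/\delta))^{O(1)}\,b$ with an absolute exponent. For $A$ large, every such prefactor below is at most $\delta^{-1/100}$. Note that $\alpha,k\le\log N$, and that $\chi$ is supported in $[-\delta/k,\delta/k]$. The Frobenius norm is denoted by $\|\cdot\|$.

### 3.1 The Candidate Teachers

Let $M=N/k$. We need a random $M\times n$ sign matrix with exactly orthogonal columns and mostly independent entries.

For $i<j$, let $r_{\epsilon,\epsilon'}\in\{\pm1\}^n$ have entries $\epsilon,\epsilon'$ in positions $i,j$ and ones elsewhere. For a sign $\epsilon$, stack two $n\times n$ Hadamard matrices with first rows $r_{+,-\epsilon}$ and $r_{-,\epsilon}$. Replace these two rows by $r_{+,\epsilon}$ and $r_{-,-\epsilon}$. The resulting *corrector* has $2n$ rows. Its Gram matrix is $2nI$, except for the value $4\epsilon$ in positions $(i,j)$ and $(j,i)$.

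Put $M_1=2n\lceil n^3\sqrt M\rceil$. Draw $(M-M_1)/4$ uniform sign rows, with Gram matrix $S$, conditioned on $\sum_{i<j}|S_{ij}|\le n^3\sqrt M$. This event has probability at least $1/2$ by Markov's inequality. Repeat each row four times. For each $i<j$, append $|S_{ij}|$ correctors with $\epsilon=-\mathrm{sgn}\,S_{ij}$. Pad with Hadamard matrices up to $M$ rows. The Gram matrix is now $MI$.

Split $[N]$ uniformly into blocks $I_1,\dots,I_k$ of size $M$. Place an independent matrix of this kind on each block, and multiply every row by an independent uniform sign. The columns, divided by $\sqrt M$, are orthonormal vectors $v_{b,i}\in\mathbb R^N$. Each $s\in[n]^k$ defines a candidate teacher

$$w(s)=\sqrt M\sum_bv_{b,s_b}\in\{\pm1\}^N .$$

It is uniform, and independent of the partition and of the matrices before the sign changes. Given $s$, the vectors $v_{b,i}$ with $i\ne s_b$ are the *decoys*.

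Let the columns of $O\in\mathbb R^{k\times(k-1)}$ be an orthonormal basis of $(1,\dots,1)^\perp$. Let $W$ consist of the $k-1$ columns of $(v_{1,s_1},\dots,v_{k,s_k})\,O$, followed by the decoys. Its $m=nk-1$ columns are orthonormal and orthogonal to $w(s)$.

**Lemma 5** (Appendix B). *Let $W,W'$ be independent copies given $s$ and $w(s)$. Let $R=W^\top W'$, and let $R_0$ be its upper left $(k-1)\times(k-1)$ corner. Then*

$$\mathbb E\,e^{N\|R_0\|^2/k^3}\le3,\qquad \mathbb E\,e^{N\|R\|^2/(64k^2)}\le e^{O(k^2n^{10})}.$$

### 3.2 Splitting the Law of the Teacher's Field

A pattern $x$ has *fields* $z_{b,i}=v_{b,i}\cdot x$. The field of the teacher $w(s)$ is $h=k^{-1/2}\sum_bz_{b,s_b}$. Put $\ell=2\delta\sqrt k$, and call $z/\ell\bmod1$ the *phase* of a field $z$. The phases of the $z_{b,s_b}$ add up to $h/(2\delta)\bmod1$, which determines $\varphi_\delta(h)$.

Choose $\Gamma$ so that a standard Gaussian conditioned on $[-\Gamma,\Gamma]$ has variance $1-\ell^2/12$. The variance deficit equals $2\Gamma\gamma(\Gamma)/\int_{-\Gamma}^\Gamma\gamma$. Hence $1\le\Gamma\lesssim1$, and the discarded mass is at most $\ell^2$. Let $\nu$ be the density of this variable plus an independent uniform variable on $[-\ell/2,\ell/2]$. It has mean $0$, variance $1$ and an exactly uniform phase. Moreover

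$$\nu/\gamma\le e^{a_0}:=e^{\ell(\Gamma+1)/2}/(1-\ell^2),\qquad a_0\lesssim\delta .$$

Let $p$ be the density of $k^{-1/2}\sum_bz_b$ for independent $z_b\sim\nu$. It is even and log-concave. It is supported in $[-1/\delta,1/\delta]$, and $p\le e^{ka_0}\gamma\le(1+\tau/2)\gamma$.

Define the arcs $J_-=(\delta,\frac12-\delta)$ and $J_+=(\frac12+\delta,1-\delta)$. Let $e$ be a sum of $k$ independent samples of $\chi$. For $y=\pm1$, set

$$\omega_y(h)=\Pr\big[h/(2\delta)-e\in J_y \bmod 1\big],\qquad f_y=\gamma\,\mathbf 1_{\{\varphi=y\}}-(1-\tau)\,p\,\omega_y. \tag{1}$$

Since $|e|\le\delta$, the function $\omega_y$ vanishes where $\varphi_\delta\ne y$. Therefore

$$\tfrac\tau2\,\gamma\,\mathbf 1_{\{\varphi=y\}}\le f_y\le\gamma\,\mathbf 1_{\{\varphi=y\}},\qquad \int(f_++f_-)=1-(1-\tau)(1-4\delta)\le2\tau. \tag{2}$$

The sum of the $k$ phases is independent of any two of the $z_b$. So $p\,\omega_y$ is balanced, and hence so is $f_y$.

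The term $(1-\tau)p\,\omega_y$ will be produced from the $k$-SUM instance. The next lemma lets us produce the remainder $f_y$ with no knowledge of $s$.

**Lemma 6** (Appendix C). *We can write $f_y=\sum_\iota\pi_\iota\lambda_\iota$ with $\pi_\iota\ge0$ and the following properties.*

1. *Each $\lambda_\iota$ is a probability density of mean $0$ and variance $1$, carried by $\{\varphi=y\}$.*
2. *It is the law of an independent sum $\xi+\eta_1+\dots+\eta_k$, where $\xi$ takes finitely many values and the $\eta_b$ are uniform on $[-\varepsilon_\iota/2,\varepsilon_\iota/2]$, with $\varepsilon_\iota\le\delta^3$.*
3. *With $D_\iota=\log(1/\varepsilon_\iota)+\max\{|h|:h\in\mathrm{supp}\,\lambda_\iota\}$, we have $\sum_\iota\pi_\iota D_\iota^8\lesssim\tau$.*
4. *Apart from "negligible" components of total weight $o(1/P)$, there are $N^{O(1)}$ components. Each of these has $D_\iota\le4\log N$ and $N^{O(1)}$ values of $\xi$.*

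### 3.3 Generating the Dataset

The input is a $k$-SUM instance $((c_{b,i}),c^*)$. Draw the vectors $v_{b,i}$ once. Then generate each of the $P$ patterns independently, as follows.

1. Draw $\zeta\in\mathbb Z_q^d$ and $r_1,\dots,r_k\in\mathbb T$ uniformly, and draw $e_{b,i}\sim\chi$. Compute in $\mathbb T$
$$U_{b,i}=(\zeta\cdot c_{b,i}/q+e_{b,i})+r_b,\qquad t=\zeta\cdot c^*/q+\sum_br_b. \tag{3}$$
2. If $t\in J_y$ for some $y$, then with probability $1-\tau$ make a *periodic pattern*. Its label is $y$. Its fields are drawn independently, with $z_{b,i}\sim\nu$ conditioned on having phase $U_{b,i}$.
3. In all other cases make a *filler pattern*. Draw a label $y$ and a component $\iota$ of $f_y$ with probability proportional to $\pi_\iota$. Draw a uniform block $b_0$. Set $z_{b,i}=\sqrt k\,(\mathbf 1_{\{b=b_0\}}\xi_i+\eta_{b,i})$, using independent copies of the variables of Lemma 6.
4. Output the label and $x=\sum z_{b,i}v_{b,i}+g$, where $g$ is standard Gaussian on the orthogonal complement of the $v_{b,i}$.

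In a filler pattern, every candidate teacher has a field of law $\lambda_\iota$, so all candidates agree with the label.

Suppose that $c^*=\sum_bc_{b,s_b}$. The *ideal experiment* replaces the bracket in (3) by a fresh uniform element of $\mathbb T$ for every decoy. Because of the offsets $r_b$, all the $U_{b,i}$ are then independent and uniform. Also $t=\sum_bU_{b,s_b}-e$, where $e=\sum_be_{b,s_b}$ is independent of them. By (1) and (2), the pair $(h,y)$ has density

$$(1-\tau)p\,\omega_y+f_y=\gamma\,\mathbf 1_{\{\varphi=y\}},$$

exactly as in the teacher-student problem. Section 4 treats the other coordinates of $x$ and proves the following.

**Proposition 7.** *In the ideal experiment, the joint law of $w(s)$ and the dataset is within total variation distance $\delta^{1/5}+o(1)$ of the teacher-student law.*

### 3.4 Proof of the Results

*Proof of Theorem 2.* Let both experiments return a fixed dataset if they draw a negligible component. This has probability $o(1)$. With the other components hardwired, the experiments are circuits of size $N^{O(1)}$.

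Run the student on the ideal dataset and on the actual one, both with a planted target. Call $\mathrm{Ov}_{\rm id}$ and $\mathrm{Ov}_{\rm red}$ its mean squared overlaps with $w(s)$. Proposition 7 gives $\mathrm{Ov}\le\mathrm{Ov}_{\rm id}+\delta^{1/5}+o(1)$.

Pass from one experiment to the other one decoy at a time. An LWE distinguisher uses its $P$ samples as the vectors $\zeta$ and the brackets of that decoy. It chooses $s$ and all other keys itself. This suffices, because $c^*$ involves no decoy key. It accepts with probability $(\hat w\cdot w(s))^2/N$. Thus

$$\mathrm{Ov}_{\rm id}\le\mathrm{Ov}_{\rm red}+nk\,\mathrm{Adv}^{\rm LWE}_d(T').$$

By Cauchy–Schwarz, $\mathrm{Ov}_{\rm red}\le\sum_b\mathbb E(\hat w\cdot v_{b,s_b})^2$. Fix $b$. Given a $(k-1)$-SUM instance, insert fresh keys as block $b$, choose $s_b$, and add $c_{b,s_b}$ to the target. Run the reduction and the student, and accept with probability $(\hat w\cdot v_{b,s_b})^2$. On a planted instance, the acceptance probability is the $b$-th term of the sum. On a uniform instance, $s_b$ is independent of $\hat w$ and of the orthonormal vectors $v_{b,i}$, so it is at most $1/n$. Hence

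$$\mathrm{Ov}_{\rm red}\le k/n+k\,\mathrm{Adv}^{\rm SUM}_{k-1,n,d}(T').\qquad\blacksquare$$

*Proof of Corollary 3.* We have $T'=n^{O(C+1)}$. Take $d=\lceil(\log n)^{2/\beta}\rceil$, which makes the LWE term vanish. Take $k$ to be a power of two large enough for Assumption SUM, and set $\delta_0=(\alpha k)^{-A}$. If $\delta\to0$, then for every $C$ we eventually have $\delta\le\delta_0$. ∎

*Proof of Corollary 4.* Take $d=\lceil C'\log N\rceil$, with $C'$ large in terms of the exponent of the student. The LWE term then vanishes. Choose $k=O(\log\log N)$ with $n^{k-1}\ge n^2q^d$. The sums $\sum_bc_{b,s_b}$ for distinct $s$ are uniform and pairwise independent. The leftover hash lemma therefore gives, unconditionally,

$$\mathrm{Adv}^{\rm SUM}_{k-1,n,d}\le\sqrt{q^d/n^{k-1}}\le1/n .$$

Also $\delta\le(\alpha k)^{-A}$ for large $N$, so Theorem 2 applies. Finally, if $1/\delta\ge\sqrt{3\log N}$, then with high probability every teacher field lies in $[-1/\delta,1/\delta]$. There $\varphi_\delta$ agrees with the wave of Lemma 1(b). ∎

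## 4. The Decoys Are Nearly Invisible

Fix $s$ and $w=w(s)$. The *summary* $\sigma$ of a pattern consists of $h$, of $y$, and of its type, which is either "periodic" or the index $\iota$. It does not contain $b_0$. Write $Y=W^\top x\in\mathbb R^m$. Given $\sigma$, this vector has a density $\psi_\sigma\gamma$ that does not depend on $W$. The component of $x$ orthogonal to $w$ and $W$ is standard Gaussian.

### 4.1 One Pattern

**Lemma 8.** *Let $\Delta=\mathbb E[YY^\top\mid\sigma]-I$.*

*(a) $\mathbb E[Y\mid\sigma]=0$. The matrix $\Delta$ vanishes outside its upper left $(k-1)\times(k-1)$ corner, and $\mathbb E\|\Delta\|^2\lesssim\tau$.*

*(b) There is $\kappa=\kappa(\sigma)\ge0$ such that, for every contraction $R$, every $Y'\in\mathbb R^m$ and $Z\sim\mathcal N(RY',I-RR^\top)$,*

$$\mathbb E\,\psi_\sigma(Z)\le\exp\big(\kappa\,(\|R\|^2+|RY'|^2)\big).$$

*Moreover $\mathbb E[\kappa(1+\|\Delta\|)]\lesssim\tau$ and $\mathbb E[\kappa^2(m+|Y|^2)^2]\lesssim m^2$.*

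The proof rests on the following estimate for product densities.

**Lemma 9** (Appendix D). *Split the coordinates of $\mathbb R^m$ into groups. Let $\psi=\prod_i\psi_i$, where $\psi_i\gamma$ is a probability density on group $i$ with mean $\mu_i$, and $\psi_i\le e^{a}$. Let $R$ be a contraction, let $Z\sim\mathcal N(t,I-RR^\top)$, and put $X=\|R\|^2+|t|^2$.*

*(i) If all $\mu_i$ vanish, then $\log\mathbb E\psi(Z)\le O(\sqrt{e^a-1})\,X$.*

*(ii) If each $\psi_i$ is supported in the ball of radius $B\ge1$, then $\log\mathbb E\psi(Z)\le\sum_i\mu_i\cdot t_i+O(a+B^2)\,X$.*

*Proof of Lemma 8.* One group is $u=O^\top(z_{b,s_b})_b$, and each decoy field is a group by itself. Given $\sigma$, the fields $z_{b,s_b}$ are exchangeable, so $u$ has mean zero.

*Periodic patterns.* The event that the pattern is periodic with label $y$ depends on the fields only through $h$. Given $\sigma$, the decoy fields are therefore independent with law $\nu$, and independent of $u$. The density of $u$ relative to $\gamma$ is

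$$\frac{\gamma(h)}{p(h)}\prod_b\frac{\nu}{\gamma}(z_{b,s_b})\le e^{a(h)}:=e^{ka_0}\,\frac{\gamma(h)}{p(h)} .$$

On periodic patterns, $h$ has sub-probability density at most $p$. Hence

$$\mathbb E\big[e^{a(h)}-1;\ \text{periodic}\big]\le e^{ka_0}-1\lesssim\delta .$$

Bessel's inequality for the Hermite polynomials of degree two gives $\|\Delta\|^2\le2(e^{a(h)}-1)$. By Lemma 9(i) we may take $\kappa=O(\sqrt{e^{a}-1})$ with $a=\max(a(h),a_0)$. Since $|Y|^2\lesssim m$, the contribution of periodic patterns obeys all the stated bounds.

*Filler patterns.* The law of $h$ is $\lambda_\iota$ for every $b_0$, so $b_0$ is uniform given $\sigma$. Given $\sigma$ and $b_0$, the groups are independent and the decoy fields are centered. Averaging over $b_0$, a decoy field has variance $\mathbb E\xi^2+k\varepsilon_\iota^2/12=1$. Thus $\Delta$ is supported on the corner.

Every group lies in a ball of radius $B\lesssim D_\iota$. So $\|\Delta\|\lesssim D_\iota^2$ and $|Y|^2\lesssim mD_\iota^2$. Given $b_0$, a decoy field has density at most $1/\varepsilon_\iota$, and $u$ has density at most $\varepsilon_\iota^{-k}/\lambda_\iota(h)$. Lemma 9(ii) therefore applies for each $b_0$, with

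$$a\lesssim D_\iota^2+\log_+\big(1/\lambda_\iota(h)\big).$$

Only $u$ contributes a linear term, say $\mu_{b_0}\cdot t_0$. The vectors $\mu_{b_0}$ average to zero and have norm at most $B$. By Hoeffding's lemma, the average of $e^{\mu_{b_0}\cdot t_0}$ is at most $e^{B^2|t_0|^2/2}$. We may thus take $\kappa=O(a+B^2)$.

Finally, $\int\lambda_\iota\log_+^2(1/\lambda_\iota)\le2D_\iota$, so $\mathbb E[\kappa^2\mid\iota]\lesssim D_\iota^4$. Property 3 of Lemma 6 gives the stated bounds. ∎

### 4.2 The Second Moment

*Proof of Proposition 7.* Define a reference law $\mathbb P_0$ as follows. The summaries are as in the ideal experiment, and the components of the patterns orthogonal to $w$ are independent standard Gaussians. Under $\mathbb P_0$, the dataset has exactly the teacher-student law given $w$.

Put $\theta=\delta^{0.45}$. Let $\mathcal G(W)$ be the event that no negligible component occurs and that

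$$\sum_{\mu=1}^P\kappa(\sigma_\mu)\,(I+Y_\mu Y_\mu^\top)\preceq\theta N\,I,\qquad Y_\mu=W^\top x^\mu. \tag{4}$$

In the ideal experiment, Lemma 8 shows that the mean of this sum is at most $(\theta N/2)I$. Its mean squared Frobenius deviation is $\lesssim Nm^2=o(\theta^2N^2)$. So $\mathcal G$ has probability $1-o(1)$.

Restricted to $\mathcal G$, the ideal law of the summaries and patterns has density

$$L=\mathbb E_W\Big[\mathbf 1_{\mathcal G(W)}\prod_\mu\psi_{\sigma_\mu}(W^\top x^\mu)\Big]$$

with respect to $\mathbb P_0$, and $\mathbb E_0L=1-o(1)$. Write $\mathbb E_0L^2=\mathbb E_{W,W'}\Phi$, where $\Phi$ is the $\mathbb P_0$-expectation of the product of the two integrands. Under $\mathbb P_0$, given $W'^\top x=Y'$, the vector $W^\top x$ has law $\mathcal N(RY',I-RR^\top)$, with $R=W^\top W'$.

*Large overlaps.* Drop the indicator of $\mathcal G(W)$, and condition on the summaries and on the $Y'_\mu$. Lemma 8(b), together with (4) for $W'$, gives $\Phi\le e^{\theta N\|R\|^2}$. Since $\theta\le1/(128k^2)$, Lemma 5 yields

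$$\mathbb E\big[\Phi;\ \|R\|>N^{-0.4}\big]\le\exp\Big(-\frac{N^{0.2}}{128k^2}+O(k^2N^{0.1})\Big)=o(1).$$

*Small overlaps.* Let $\|R\|\le N^{-0.4}$. Of the two indicators, keep only the condition that no component is negligible. The patterns then factorize. Each contributes the expectation, over non-negligible $\sigma$ and independent $Y,Y'\sim\psi_\sigma\gamma$, of

$$\mathcal M(Y,Y')=\frac{\text{density of }\mathcal N(RY',I-RR^\top)\text{ at }Y}{\gamma(Y)} .$$

Here $\Lambda=1+|Y|^2+|Y'|^2\le N^{0.02}$. Expanding in $R$,

$$\mathcal M=1+Y^\top RY'+\tfrac12\big[(Y^\top RY')^2+\|R\|^2-|R^\top Y|^2-|RY'|^2\big]+O(\|R\|^3\Lambda^3).$$

Given $\sigma$, the linear term has mean zero by Lemma 8(a). The square bracket has mean $\mathrm{tr}(\Delta R\Delta R^\top)\le\|\Delta\|^2\|R_0\|^2$. The remainder is $O(N^{-1.14})=o(1/P)$. Consequently

$$\Phi\le e^{\theta N\|R_0\|^2+o(1)} .$$

By Lemma 5 and Jensen's inequality, the expectation of the right side is at most $3^{\theta k^3}+o(1)$.

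Adding the two cases gives $\mathbb E_0(L-1)^2\le2\theta k^3+o(1)$. The total variation distance is therefore at most $\sqrt{\theta k^3}+o(1)\le\delta^{1/5}+o(1)$. ∎

## 5. What Remains Open

At fixed $\delta$, Corollary 3 excludes a prescribed polynomial size $N^C$, with $\delta$ depending on $C$. It does not give one fixed activation that defeats all polynomial-size students.

It also does not cover the unadjusted wave $\varphi_\delta$ at fixed $\delta$. The first Hermite coefficient of $\varphi_\delta$ is of order $\delta^{-1}e^{-\pi^2/(2\delta^2)}$, which is tiny but not zero. The remainder $f_y$ is then not balanced, and the decoy fields acquire a detectable mean.

## Appendix A. Proof of Lemma 1

Integration by parts shows that $\int h\varphi\gamma$ is the sum of the jumps of $\varphi$, weighted by $\gamma$. By Poisson summation,

$$\Theta(\delta):=\sum_{l\in\mathbb Z}(-1)^le^{-l^2\delta^2/2}\sim\frac{2\sqrt{2\pi}}\delta\,e^{-\pi^2/(2\delta^2)}\qquad(\delta\to0).$$

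The activations in (a) and (b) are odd, so only the first Hermite coefficient needs attention.

(a) For odd $K$, the truncated wave equals $\varphi_\delta$ on $[-K\delta,K\delta]$, and $K\delta\ge3/\delta$ in the stated range. Its coefficient is proportional to

$$\Theta(\delta)-2\sum_{l>K}(-1)^le^{-l^2\delta^2/2}.$$

For $3/K\le\delta^2\le4/K$, the last sum is positive and of order $e^{-K^2\delta^2/2}$. It dominates at $\delta^2=3/K$, since $3/2<\pi^2/6$. It is dominated at $\delta^2=4/K$, since $2>\pi^2/8$. The coefficient therefore vanishes in between.

(b) Take $\varphi=\varphi_\delta$ on $[-H,H]$ and $\varphi=\mathrm{sgn}$ outside. The coefficient is

$$-2\gamma(0)\Theta(\delta)+4\int_H^\infty h\,\gamma(h)\,\mathbf 1_{\{\varphi_\delta=-1\}}\,dh .$$

At $H=1/\delta$ the integral is $\Omega(e^{-1/(2\delta^2)})$, so the coefficient is positive. It is negative for large $H$, and so it vanishes for some $H>1/\delta$.

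(c) Let $h,h'$ be standard Gaussians of correlation $r$. The Hermite expansion of $\mathbb E\varphi_\delta(h)\varphi_\delta(h')$ contains only odd powers of $r$, with nonnegative coefficients. It is thus increasing in $r$. At $r=0.99$ it is $O(\delta)$, because the conditional density of $h'$ has variation $O(1)$. Replacing $\varphi_\delta$ by $\varphi$ changes it by at most $4\Pr[|h|>1/\delta]$. The expected number of solutions of overlap below $0.99$ is therefore at most $2^N(\frac12+O(\delta))^P\to0$. ∎

## Appendix B. Proof of Lemma 5

Let $\Pi_{bb'}=|I_b\cap I'_{b'}|/M$. Then $R_0=O^\top\Pi O$, so $\|R_0\|^2\le\sum_{b,b'}(\Pi_{bb'}-1/k)^2$. Hoeffding's inequality for sampling without replacement gives $\Pr[|\Pi_{bb'}-1/k|>x]\le2e^{-2Mx^2}$. Hence $\mathbb E e^{M(\Pi_{bb'}-1/k)^2}\le3$. Convexity over the $k^2$ entries proves the first bound.

For the second bound, fix $W'$. We use a standard fact. If a random $\xi\in\mathbb R^m$ satisfies $\mathbb Ee^{t\cdot\xi}\le e^{\varsigma|t|^2/2}$ for all $t$, then $\mathbb Ee^{|\xi|^2/(4\varsigma)}\le2^{m/2}$.

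Write each decoy as $v^{\rm r}+v^{\rm c}$, where $v^{\rm c}$ is its part on the $M_1$ appended rows. All entries of $W$ and $W'$ are at most $M^{-1/2}$ in absolute value. Each entry of $W'^\top v^{\rm c}$ is thus at most $M_1/M\le4n^4/\sqrt M$ in absolute value. Therefore

$$\|R\|^2\le\sum_b|W'^\top v_{b,s_b}|^2+2\sum_{\rm decoys}|W'^\top v^{\rm r}|^2+32k^2n^{10}/M. \tag{5}$$

The block $I_b$ is a Bernoulli$(1/k)$ subset conditioned on its size, an event of probability at least $1/(N+1)$. Before this conditioning, $W'^\top v_{b,s_b}$ is centered, because $W'^\top w=0$. The standard fact applies to it with $\varsigma=1/(4M)$. So

$$\mathbb E\exp\big(M|W'^\top v_{b,s_b}|^2\big)\le(N+1)\,2^{m/2}.$$

Next fix the partition, and remove the conditioning on the matrices $S$ at the cost of a factor $2^k$. The vectors $v^{\rm r}$ become independent. Each is built from independent signs, used four times each, so the standard fact applies with $\varsigma=4/M$. So

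$$\mathbb E\exp\Big(\frac M{16}\sum_{\rm decoys}|W'^\top v^{\rm r}|^2\Big)\le2^{k+m^2/2}.$$

Multiply (5) by $M/(64k)$, exponentiate, and apply Hölder's inequality with $k+1$ equal exponents. ∎

## Appendix C. Proof of Lemma 6

Write $f=f_y$. On an interval $[l,l+1]$ with $l\in\mathbb Z$, the functions $\gamma$ and $p\le2\gamma$ are monotone. The functions $\mathbf 1_{\{\varphi=y\}}$ and $\omega_y$ have variation $O(1/\delta)$ there. So $f$ has variation $O(e^{-l^2/4}/\delta)$ on that interval.

*Expansion in splines.* Let $\varepsilon_j=2^{-j}\delta^3$ for $j\ge0$. For $x\in\varepsilon_j\mathbb Z$, let $B_{j,x}$ be $\varepsilon_j$ times the density of $x$ plus $k$ independent uniform variables on $[0,\varepsilon_j]$. These splines satisfy

$$\sum_xB_{j,x}=1,\qquad B_{j,x}=\sum_{r=0}^k2^{1-k}\binom kr B_{j+1,\,x+r\varepsilon_{j+1}}. \tag{6}$$

Set $F_j=\sum_x\big(\inf_{[x,x+k\varepsilon_j]}f\big)B_{j,x}$. When $F_j$ is rewritten at level $j+1$ using (6), each coefficient is a convex combination of infima over intervals containing the support of the finer spline. Hence $F_{j+1}-F_j$ is a nonnegative combination of splines of level $j+1$. Every spline with a positive coefficient is supported where $f>0$.

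The difference $f(h)-F_j(h)$ is nonnegative, and at most the variation of $f$ on $[h-k\varepsilon_j,h+k\varepsilon_j]$. Thus

$$\int(1+|h|)^{10}(f-F_j)=O(k\varepsilon_j/\delta)\lesssim2^{-j}\delta^2. \tag{7}$$

Let $G$ be the part of $F_0$ with $|x|\le\log(1/\delta)$. Then $f=G+\sum_\iota m_\iota\beta_\iota$ almost everywhere, with $m_\iota>0$. Each $\beta_\iota$ is a single normalized spline, of level $j_\iota$ and position $x_\iota$. By (7) and $f\le\gamma$,

$$\sum_\iota m_\iota(1+|x_\iota|+j_\iota)^{10}\lesssim\delta^2. \tag{8}$$

*Balancing.* Call $(\int hg,\int(h^2-1)g)$ the *imbalance* of a function $g$. For $r\in\{-2,0,2\}$, let $G_r$ be the part of $G$ made of the splines supported within $0.01$ of $r$. By (2) and (7), it has mass $\Omega(\tau)$. After normalization, its imbalance is within $0.05$ of $(r,r^2-1)$. The convex hull of these three imbalances contains the disc of radius $1/3$ about the origin.

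For each $\iota$ there is therefore a nonnegative combination $g_\iota$ of the $G_r$, of mass $O(m_\iota(1+x_\iota^2))$, such that $m_\iota\beta_\iota+g_\iota$ is balanced. By (8), the $g_\iota$ together use less than the whole of each $G_r$. Hence

$$f=\Big(G-\sum_\iota g_\iota\Big)+\sum_\iota(m_\iota\beta_\iota+g_\iota).$$

The first term is also balanced, because $f$ is. By (6), every term is a finite nonnegative combination of splines of a single level. Normalizing the terms, and centering the uniform variables, gives properties 1 and 2.

The first term has mass at most $2\tau$ and $D\lesssim1$. The others are controlled by (8). This gives property 3.

Declare a component negligible if $\varepsilon_\iota<N^{-2}$ or $|x_\iota|>\log N$. By (7) and $f\le\gamma$, the total weight of these is $\lesssim N^{-2}/\delta=o(1/P)$. The other components use only $N^{O(1)}$ splines, which gives property 4. ∎

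## Appendix D. Proof of Lemma 9

We use the following Gaussian form of the Brascamp–Lieb inequality [17, Theorem 1]. Let $(Z_i)$ be jointly Gaussian vectors with covariance $\Sigma\preceq\mathrm{diag}(p_i\Sigma_{ii})$. Then, for nonnegative $\psi_i$,

$$\mathbb E\prod_i\psi_i(Z_i)\le\prod_i\big(\mathbb E\,\psi_i(Z_i)^{p_i}\big)^{1/p_i}.$$

In our case $\Sigma=I-RR^\top\preceq I$. Put $E_i=I-\Sigma_{ii}$, $\rho_i=\mathrm{tr}\,E_i$ and $X_i=\rho_i+|t_i|^2$, so that $\sum_iX_i=X$.

If $X_i>1/2$, bound $\psi_i$ by $e^a\le e^{2aX_i}$. This suffices for (i), because $a\le\sqrt{e^a-1}$. It suffices for (ii), because $|\mu_i\cdot t_i|\le2BX_i$.

To the remaining groups, apply the inequality with $p_i=1/(1-\rho_i)$. This is allowed, since $p_i\Sigma_{ii}\succeq I$. We now drop the index $i$. Let $g$ be the density of $\mathcal N(t,I-E)$ relative to $\gamma$, and let $Q=\int\psi g\gamma$. Since $\psi\le e^a$, the logarithm of the factor of this group is at most

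$$\rho a+(1-\rho)\log Q .$$

(i) A Gaussian integral gives

$$\int g^2\gamma=\det(I-E^2)^{-1/2}\,e^{t^\top(I+E)^{-1}t}\le e^{\rho^2+|t|^2}.$$

The projection of $g$ onto affine functions in $L^2(\gamma)$ is $1+t\cdot u$. So $\int(g-1-t\cdot u)^2\gamma\le2(\rho+|t|^2)^2$. The function $\psi-1$ is orthogonal to affine functions, and its squared norm is at most $e^a-1$. By Cauchy–Schwarz,

$$|Q-1|\le\sqrt{2(e^a-1)}\,(\rho+|t|^2).$$

(ii) We have $(I-E)^{-1}\succeq I$ and $-\frac12\log\det(I-E)\le\rho$. Hence $\log g(u)\le\rho+t\cdot u$. By Hoeffding's lemma, $\log Q\le\rho+\mu\cdot t+B^2|t|^2/2$. Also $\rho|\mu\cdot t|\le\rho B$.

Summing over the groups proves both statements. ∎
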